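# The Price of Non-Expansive Multilevel Explanations

Claude

*Autonomous unpublished manuscript*

## Abstract

Model Agnostic Multilevel Explanations (MAME) joins local linear explanations into a hierarchy by raising the weight of a fusion penalty. Its tree structure rests on a lemma stating that linked explanations never move apart. We show that this lemma is false, and we determine by what factor the MAME objective must increase under any method that makes it true.

Suppose there are $p\ge2$ features and no $\ell_1$ term, and the local least squares matrices have eigenvalues in $[1,\kappa]$. For the unweighted chain prior of MAME's benchmark experiments, the worst-case factor is $\Theta(\kappa^{1/3})$, whatever $p$ and the number $n\ge3$ of examples. The lower bound uses three examples and the black box $\max(z_1,z_2)$. It holds for every method that starts from the local explanations and never separates merged neighbors. The upper bound comes from a new nesting construction, and becomes $O(\kappa^{1/3}+\log p)$ when the $\ell_1$ term is restored. Without that term, the factor is $\Theta(\min\{\kappa n^2,\ \omega+\kappa^{1/3}\omega^{2/3}\})$ for chains with weights in $[1,\omega]$, and $\Theta(\kappa n^2)$ for arbitrary priors.

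## 1 Introduction

Someone zooming out of a map expects nearby places to draw together. If two villages have become one dot, they should not reappear as two dots at the next scale. A reader moving from individual explanations of a model to explanations of whole groups has the same expectation.

Natesan Ramamurthy, Vinzamuri, Zhang and Dhurandhar [1] proposed MAME to provide such a view. It fits one local model per example, as LIME does [2], and penalizes the distances between models that are linked in a prior graph. Raising the penalty weight $\beta$ leads from local explanations to a global one. The "non-expansive map" lemma of [1] asserts that every linked distance is nonincreasing in $\beta$ along the exact solutions. If so, a single hierarchy would be optimal at all levels. However, the exchange argument given for the lemma only shows that the weighted *sum* of these distances is nonincreasing.

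In this paper we ask how much of the claim can be recovered. We allow any method, insist on the conclusion of the lemma, and measure the factor by which the objective then exceeds its minimum at the worst level. With $p\ge2$ features, no $\ell_1$ term, and local least squares matrices with eigenvalues in $[1,\kappa]$, we find this factor up to absolute constants.

| Prior graph on at most $n\ge3$ examples | Worst-case factor |
|---|---|
| Unweighted chain, as in the benchmarks of [1] | $\Theta(\kappa^{1/3})$ |
| Chain with weights in $[1,\omega]$ | $\Theta(\min\{\kappa n^2,\ \omega+\kappa^{1/3}\omega^{2/3}\})$ |
| Arbitrary weights | $\Theta(\kappa n^2)$ |

The lower bounds need only that merged neighbors stay merged. The upper bounds deliver the full conclusion of the lemma.

The parameter $\kappa$ reflects how local the explanations are. In our main example the neighborhoods have radius $\sigma$ and $\kappa=1+2/\sigma^2$. The unavoidable factor thus grows like $\sigma^{-2/3}$ as the neighborhoods shrink. The technical core of the paper is the proof that no unweighted chain, however long, is worse than this three-point example by more than a constant factor.

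## 2 Related Work

The MAME objective is a network lasso [3] with an additional $\ell_1$ term. When all local least squares matrices are the identity and that term is absent, it is convex clustering, which is the Two Step baseline of [1]. Hocking et al. [4] observed that convex clustering paths can split. Splits do not occur for scalar data on an unweighted chain [5], for multiplicative weights [6], or for suitable weights built from a tree [7]. They can occur on weighted scalar chains [8]. Touw et al. [9] forbid splits inside their algorithm. So the possibility of a split is known. We are not aware of earlier bounds on the approximation factor that forbidding splits must cost.

In the theory of total variation denoising, Giacomelli and Łasica [10] proved that in one variable, with isotropic fidelity, the increments of the vector-valued minimizer are dominated by those of the data. Our Lemma A.1 is a discrete form of their estimate. Chambolle and Łasica [11] bound the jumps of minimizers for strongly convex fidelities, up to the square root of a condition number. We need exact domination between all pairs of levels, with a different anisotropic loss at each example, and for this the minimizer has to be replaced.

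Our question is an analogue of the price of hierarchy in $k$-clustering [12, 13, 14], which is bounded by a constant for $k$-center, $k$-median and $k$-means. We borrow from Lin et al. [13] the plan of choosing geometrically spaced optimal solutions and nesting each level at the next. The nesting step that we need is new, and the resulting price is not constant.

## 3 Method

Let $f$ be the black box and $g$ the feature map. Example $x_i$ has a finite neighborhood $\mathcal N_i$ with similarity weights $\psi(x_i,z)\ge0$. Unmarked norms are Euclidean. For $\Theta=(\theta_1,\dots,\theta_n)\in(\mathbb R^p)^n$, the objective of [1] is $F_\beta=L+\beta T$, where

$$
\begin{aligned}
L(\Theta)&=\sum_{i}\Big[\sum_{z\in\mathcal N_i}\psi(x_i,z)\big(f(z)-g(z)^\top\theta_i\big)^2+\alpha_i\|\theta_i\|_1\Big],\\
T(\Theta)&=\sum_{i<j}w_{ij}\|\theta_i-\theta_j\|,
\end{aligned}\tag{1}
$$

and $\alpha_i,w_{ij}\ge0$. Pairs with $w_{ij}>0$ are the *edges* of the prior graph. A *chain* has exactly the edges $\{t,t+1\}$. The benchmarks of [1] use the unweighted chain obtained by sorting the predictions $f(x_i)$.

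Throughout, we assume that $H_i=\sum_{z\in\mathcal N_i}\psi(x_i,z)g(z)g(z)^\top$ is positive definite. Then

$$
L(\Theta)=\sum_i\big[(\theta_i-a_i)^\top H_i(\theta_i-a_i)+\gamma_i+\alpha_i\|\theta_i\|_1\big]\tag{2}
$$

for some vectors $a_i$ and constants $\gamma_i\ge0$. We may specify an instance directly by (2). Any $H_i$ and $a_i$ arise from (1), with $\gamma_i=0$: take $g$ to be the identity, use disjoint sets of scaled eigenvectors as samples with suitable weights, and set $f(z)=z^\top a_i$ on $\mathcal N_i$. Multiplying $L$ by a positive constant only rescales $\beta$.

Let $\Theta^*_\beta$ be the unique minimizer of $F_\beta$. The *leaves* $\Theta^\circ=\Theta_0^*$ are the local explanations. A *multilevel explanation* is any family $(\Theta(\beta))_{\beta\ge0}$ with $\Theta(0)=\Theta^\circ$.

- It is *nested* if, on every edge, $\theta_i(\beta)=\theta_j(\beta)$ implies $\theta_i(\beta')=\theta_j(\beta')$ for all $\beta'>\beta$.
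- It is *non-expansive* if $\|\theta_i(\beta)-\theta_j(\beta)\|$ is nonincreasing in $\beta$ on every edge. This implies that it is nested.
- Its *ratio* is the least $\rho\in[1,\infty]$ with $F_\beta(\Theta(\beta))\le\rho F_\beta(\Theta_\beta^*)$ for all $\beta$.

The lemma of [1] says that a non-expansive multilevel explanation of ratio one always exists. The correct ratio is as follows.

**Theorem 3.1.** *There are absolute constants $c,C>0$ with the following property. Let $p\ge2$, $n\ge3$ and $\kappa,\omega\ge1$. Consider instances with $p$ features, at most $n$ examples, $\alpha_i=0$ and $I\preceq H_i\preceq\kappa I$, whose prior is a chain with weights in $[1,\omega]$. Put*

$$R=\min\{\kappa n^2,\ \omega+\kappa^{1/3}\omega^{2/3}\}.$$

1. *On some instance, every nested multilevel explanation has ratio at least $cR$.*
2. *Every instance has a non-expansive multilevel explanation of ratio at most $CR$.*

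*For arbitrary prior graphs and weights, both statements hold with $R=\kappa n^2$.*

The lower bounds are proved in Section 4. The upper bounds are described next and proved in the appendix.

### 3.1 Construction Details

For a sequence $u=(u_1,\dots,u_n)$ in $\mathbb R^p$, write $\Delta_tu=u_{t+1}-u_t$ and $V(u)=\sum_t\|\Delta_tu\|$. Write $v\preccurlyeq u$ if $\|\Delta_tv\|\le\|\Delta_tu\|$ for all $t$.

Suppose that $u$ is the current level and $y$ is a target for the next. We want $v\preccurlyeq u$ whose variation is comparable to that of $y$. It is not enough to keep $v_t$ within distance $r_t=\|u_t-y_t\|$ of the target, since an error in the stiff direction of $H_t$ can cost a factor $\kappa$. Points of the segment $[u_t,y_t]$ are safe, by convexity of the loss. We therefore confine $v_t$ to a thin tube around this segment:

$$
K_t(\eta,\nu)=\Big\{\theta:\ \operatorname{dist}(\theta,[u_t,y_t])\le\eta r_t,\quad \|\theta\|_1\le\max(\|u_t\|_1,\|y_t\|_1)+\nu r_t\Big\}.
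$$

The value $\nu=\infty$ means that the second condition is dropped. These sets are convex.

**Lemma 3.2 (Nesting in thin tubes).** *Let $u,y$ be any sequences and $0<\eta\le1$.*

1. *There is $v\preccurlyeq u$ with $v_t\in K_t(\eta,\infty)$ for all $t$ and $V(v)\le(264/\eta)V(y)$.*
2. *There is $v\preccurlyeq u$ with $v_t\in K_t(\eta,1)$ for all $t$ and $V(v)\le\big(264/\eta+66\lceil\log_2\sqrt p\,\rceil\big)V(y)$.*

The targets are optimal solutions at geometrically growing loss budgets. Choose $\ell_0>0$ such that

$$
L(\Theta^\circ)\le\ell_0,\qquad T(\Theta^\circ)\le2T(\Theta)\ \text{ whenever }L(\Theta)\le\ell_0.\tag{3}
$$

If $L(\Theta^\circ)>0$, take $\ell_0=L(\Theta^\circ)$. Otherwise any small enough $\ell_0$ works, since the sublevel sets of $L$ shrink to $\Theta^\circ$ and $T$ is continuous.

> **Algorithm 1: Non-expansive multilevel explanation on a chain**
>
> **Input:** the objective (1) and a tube width $\eta\in(0,1]$.
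>
> i) Choose $\ell_0$ as in (3). Set $\ell_k=16^k\ell_0$ and $u^0=y^0=\Theta^\circ$.
>
> ii) For $k\ge1$, let $y^k$ minimize $T$ subject to $L\le\ell_k$.
>
> iii) For $k\ge1$, form the tubes from $u=u^{k-1}$ and $y=y^k$. Let $u^k$ minimize $V(v)$ subject to $v\preccurlyeq u^{k-1}$ and $v_t\in K_t(\eta,\nu)$ for all $t$. Use $\nu=\infty$ if all $\alpha_i=0$, and $\nu=1$ otherwise.
>
> iv) Output $\Theta(\beta)=u^{k(\beta)}$, where $k(\beta)$ is the least $k\ge0$ with $L(\Theta_\beta^*)\le\ell_k$.

Steps (ii) and (iii) are convex programs. Only finitely many levels are used, since $L(\Theta_\beta^*)$ is at most the loss of any constant sequence.

**Theorem 3.3.** *Suppose the prior is a chain with weights in $[1,\omega]$, and each $H_i$ has condition number at most $\kappa$. The output of Algorithm 1 is non-expansive, and for every $\beta$,*

$$
\begin{aligned}
L(\Theta(\beta))&\le240\,(1+\kappa\eta^2)\,L(\Theta_\beta^*),\\
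T(\Theta(\beta))&\le\omega\big(528/\eta+132\lceil\log_2\sqrt p\,\rceil\big)\,T(\Theta_\beta^*).
\end{aligned}
$$

*If all $\alpha_i=0$, the logarithmic term is absent.*

For an unweighted chain, $\eta=\kappa^{-1/3}$ gives ratio at most $528\kappa^{1/3}$ without the $\ell_1$ term, and $O(\kappa^{1/3}+\log p)$ with it. The overall scales of the $H_i$ may differ arbitrarily in this theorem. Arbitrary priors need a different construction.

**Theorem 3.4.** *Suppose all $\alpha_i=0$ and $I\preceq H_i\preceq\kappa I$. For any prior, there is a multilevel explanation of ratio at most $480\kappa n^2$ in which all pairwise distances are nonincreasing in $\beta$.*

## 4 Examples

We now give the lower bounds through three examples. The first shows the effect of small neighborhoods. The second shows the effect of uneven side information. The third shows that Theorem 3.3 does not extend from unweighted chains to unweighted trees. In all three, $\alpha_i=\gamma_i=0$, so the leaves are the vectors $a_i$.

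### 4.1 Three Points and a Maximum

Let $p=2$, let $g$ be the identity, and let $f(z)=\max(z_1,z_2)$. For $0<b,\sigma\le1/4$, take

$$
x_1=\frac{(1,2b)}{\sqrt{1+4b^2}},\qquad x_2=\frac{(1,b)}{\sqrt{1+b^2}},\qquad x_3=(0,1),
$$

with neighborhoods $\mathcal N_i=\{x_i\pm\sigma e_1,\ x_i\pm\sigma e_2\}$ and any positive radial kernel $\psi$.

The two coordinates of each $x_i$ differ by at least $1/\sqrt5>\sigma$, so $f$ is linear on each neighborhood. Hence $a_1=a_2=e_1$ and $a_3=e_2$. All samples have the same weight, and $\sum_{z\in\mathcal N_i}zz^\top=4x_ix_i^\top+2\sigma^2I$. After a common rescaling,

$$H_i=I+(\kappa-1)x_ix_i^\top,\qquad\kappa=1+2/\sigma^2.$$

Every $\kappa\ge33$ is obtained in this way. Since $f(x_1)<f(x_2)<f(x_3)$, sorting the predictions gives the chain $1$–$2$–$3$. Set $w_{12}=1$ and $w_{23}=\omega$. The case $\omega=1$ is the prior of [1].

**Theorem 4.1.** *In this family of instances:*

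1. *If $\kappa\ge640\omega+1$, then for a suitable $b$ every nested multilevel explanation has ratio at least $\kappa^{1/3}\omega^{2/3}/18$.*
2. *Let $\omega=1$, $M\ge1$ and $b=1/(10M)$. If a nested multilevel explanation satisfies $L(\Theta(\beta))\le\lambda L(\Theta_\beta^*)$ and $T(\Theta(\beta))\le M\,T(\Theta_\beta^*)$ for all $\beta$, then $\lambda M^2\ge(\kappa-1)/8000$.*

*Proof.* Fix $\beta=1/b$. Consider $\theta_1=(1-2b,1)$ and $\theta_2=\theta_3=(1-b,1)$. Each $\theta_i-a_i$ is orthogonal to $x_i$, so

$$L=(1+4b^2)+(1+b^2)+(1-b)^2\le3,\qquad T=b.$$

Therefore $F_\beta(\Theta_\beta^*)\le4$.

The first two leaves coincide, so a nested family has $\theta_1=\theta_2=e_1+(\xi,\zeta)$ for some $\xi,\zeta$. Let $\chi$ be the second coordinate of $\theta_3$. Then $T\ge\omega|\chi-\zeta|$, and

$$
\frac{L}{\kappa-1}\ge\frac45\big[(\xi+2b\zeta)^2+(\xi+b\zeta)^2\big]+(1-\chi)^2\ge\frac25b^2\big[\zeta^2+(1-\chi)^2\big].
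$$

If $T<\omega/2$, then $|\zeta|+|1-\chi|>1/2$, so $\zeta^2+(1-\chi)^2\ge1/8$. Thus

$$
T\ge\omega/2\qquad\text{or}\qquad L\ge(\kappa-1)b^2/20.\tag{4}
$$

For part 1, take $b=(10\omega/(\kappa-1))^{1/3}\le1/4$. Either alternative in (4) gives $F_\beta\ge\omega/(2b)$. The ratio is therefore at least $\omega/(8b)\ge\kappa^{1/3}\omega^{2/3}/18$.

For part 2, we have $L(\Theta_\beta^*)\le4$ and $T(\Theta_\beta^*)\le4b$. Hence $T(\Theta(\beta))\le4Mb<1/2$, and (4) gives $4\lambda\ge(\kappa-1)/(2000M^2)$. ∎

The exact path has ratio one. For $\omega=1$, $\kappa>18^3$ and the $b$ of part 1, it therefore cannot be nested. This refutes the lemma of [1] with that paper's own prior.

Part 2 shows that the whole trade-off in Theorem 3.3 is sharp for $\omega=1$ and $\alpha_i=0$. Indeed, that theorem achieves $\lambda M^2=O(\kappa)$ for every $\eta\in[\kappa^{-1/2},1]$.

**Dependence on the radius.** Consider any black box and any examples in the unit disc, with the neighborhoods above, identity features, an unweighted chain and $\alpha_i=0$. The condition numbers are at most $1+2/\sigma^2$. Theorems 3.3 and 4.1 show that the worst-case ratio in this class is $\Theta(\sigma^{-2/3})$ as $\sigma\to0$.

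**Ties are not essential.** Equal leaves occur whenever two neighborhoods lie in one linear region of the black box. Moreover, the bound is stable for non-expansive families. This remains so if we only ask that $\|\theta_1(\beta)-\theta_2(\beta)\|\le K\|\theta_1(0)-\theta_2(0)\|$ for a fixed $K$.

To see this, take instances converging to the one above, possibly with distinct leaves and positive $\alpha_i$. Take such families with bounded ratios. At $\beta=1/b$ their values stay in a compact set, and every limit point has $\theta_1=\theta_2$. So (4) applies to the limit, and the lower limit of the ratios is at least the bound in part 1.

### 4.2 A Staircase of Side Information

**Proposition 4.2.** *For $p\ge1$, $n\ge3$ and $\kappa,\omega\ge1$, there is a chain instance on at most $n$ examples, with weights in $\{1,\omega\}$ and $H_i\in\{I,\kappa I\}$, on which every nested multilevel explanation has ratio at least $\min\{\omega/8,\ \kappa n^2/1216\}$.*

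*Proof.* Let $m=\lfloor(n-1)/2\rfloor\ge n/4$. Take *anchors* $0,\dots,m$ with matrix $\kappa I$, and *followers* $0,\dots,m-1$ with matrix $I$. Anchor $j$ and follower $j$ both have leaf $je_1$. Join follower $j$ to anchor $j$ with weight $1$, and to anchor $j+1$ with weight $\omega$.

Moving each follower $j$ to $(j+1)e_1$ gives $L=T=m$. Hence $\min F_1\le2m$.

In a nested family, follower $j$ stays equal to anchor $j$. Let $v_j$ be their first coordinate at $\beta=1$. If $\sum_j|v_{j+1}-v_j|\ge m/4$, then $F_1\ge\omega m/4$. Otherwise all $v_j$ lie within $m/8$ of one number $v$. Since $\sum_{j=0}^m(j-v)^2\ge(m+1)m^2/12$, the triangle inequality in $\mathbb R^{m+1}$ gives

$$
F_1\ge\kappa\sum_{j=0}^m(v_j-j)^2\ge\kappa(m+1)m^2\Big(\frac1{\sqrt{12}}-\frac18\Big)^2\ge\frac{\kappa m^3}{38}.
$$

Divide by $2m$ and use $m\ge n/4$. ∎

With $\kappa=1$, this is a quadratic lower bound for weighted convex clustering, and hence for the Two Step objective.

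### 4.3 An Unweighted Tree

**Proposition 4.3.** *For every $k\ge1$, there is an unweighted tree of maximum degree at most three on $n=2k(k+1)$ examples, with all $H_i=I$, on which every nested multilevel explanation has ratio at least $3k/16=\Omega(\sqrt n)$.*

*Proof.* Take $p=1$ and a spine of $2k$ vertices with $a_i=0$. Attach to each spine vertex a path of $k$ new vertices. These have $a_i=1$ along the left half of the spine and $a_i=-1$ along the right half. Moving each spine vertex to the value of its path gives $L=2k$ and $T=2$. So $\min F_k\le4k$.

In a nested family, the spine has one common value, and so does each attached path. By symmetry, assume that the spine value at $\beta=k$ is nonpositive. A left path with value $q$, together with its attaching edge, costs at least $k(1-q)^2+k\max(q,0)\ge3k/4$. There are $k$ such paths. ∎

## 5 Conclusion

We have shown that exact MAME solutions need not form a hierarchy, and we have found the price of imposing one. Without the $\ell_1$ term and with $p\ge2$, it is $\Theta(\kappa^{1/3})$ on unweighted chains and $\Theta(\kappa n^2)$ for arbitrary side information. The constants have not been optimized.

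The results concern the objective (1), and not the refitting step or the test-set fidelity measured in [1]. The upper bounds require positive definite $H_i$, which excludes neighborhoods with fewer samples than features. The first example shows that no bound can be uniform as these matrices approach singularity. It remains open whether the $\log p$ term in Theorem 3.3 is necessary, and what the exact price is on unweighted trees.

## Appendix A: Proof of Lemma 3.2

The proof uses three lemmas. Lemma A.1 handles wide tubes. Lemma A.2 cuts the chain into pieces on which $y$ is nearly constant. Lemma A.3 uses a solution in a tube to construct one in a tube of half the width. Throughout, $u$ and $y$ are fixed, $n\ge2$, and $r_t=\|u_t-y_t\|$.

**Lemma A.1 (Wide tubes).** *There is $v\preccurlyeq u$ with $\|v_t-u_t\|\le r_t$ for all $t$ and $V(v)\le V(y)$.*

*Proof.* Minimize $V$ over the compact set $\{v:\|v_t-u_t\|\le r_t\text{ for all }t\}$, which contains $y$. Among the minimizers, choose one that minimizes $\sum_t\|v_t-u_t\|^2$.

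Suppose $\Delta_tv\ne0$, and let $e$ be its unit direction. If $\langle e,v_t-u_t\rangle<0$, replace $v_t$ by $v_t+\varepsilon e$ for a small $\varepsilon>0$. This shortens edge $t$ by $\varepsilon$, lengthens the preceding edge by at most $\varepsilon$, and decreases $\|v_t-u_t\|$. That contradicts the choice of $v$.

Hence $\langle e,v_t-u_t\rangle\ge0$. Symmetrically, $\langle e,v_{t+1}-u_{t+1}\rangle\le0$. Therefore

$$\|\Delta_tv\|=\langle e,\Delta_tv\rangle\le\langle e,\Delta_tu\rangle\le\|\Delta_tu\|.\qquad∎$$

**Lemma A.2 (Cutting).** *Let $s_1\le\dots\le s_n$ and $\delta_1,\dots,\delta_n\ge0$. For an interval $J$ of indices, put $\operatorname{len}(J)=s_{\max J}-s_{\min J}$. There is a set $B$ of indices with*

$$\sum_{t\in B}\delta_t\le4(s_n-s_1)$$

*such that every maximal interval $J$ disjoint from $B$ satisfies $\operatorname{len}(J)\le2\min_{t\in J}\delta_t$.*

*Proof.* We show by induction on $|I|$ that every nonempty interval $I$ can be cut in this way at cost at most $4(\operatorname{len}(I)-\mu)_+$, where $\mu=\min_{t\in I}\delta_t$. Empty intervals cost nothing.

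If $\operatorname{len}(I)\le2\mu$, no cut is needed. Otherwise, call $t\in I$ *light* if $\delta_t\le2\mu$. At least one index is light.

Suppose first that some light $t$ has $s_t$ at distance at least $\mu$ from both $s_{\min I}$ and $s_{\max I}$. Cut at $t$ and apply the induction hypothesis on both sides. The cost is at most

$$2\mu+4(s_t-s_{\min I}-\mu)+4(s_{\max I}-s_t-\mu)\le4(\operatorname{len}(I)-\mu).$$

Otherwise, every light index is at distance less than $\mu$ from exactly one of the two ends. Cut at the last light index near the left end and at the first light index near the right end, whichever exist. This costs at most $4\mu$. The pieces outside these cuts have length less than $\mu$ and need no further cuts. The remaining piece has no light index, so by induction it costs at most $4(\operatorname{len}(I)-2\mu)$. The total is at most $4(\operatorname{len}(I)-\mu)$. ∎

**Lemma A.3 (Halving).** *Let $0<\eta\le1$ and $0\le\nu\le\infty$. Suppose $v\preccurlyeq u$ and $v_t\in K_t(2\eta,2\nu)$ for all $t$. Then there is $v'\preccurlyeq u$ with $v'_t\in K_t(\eta,\nu)$ for all $t$ and*

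$$V(v')\le V(v)+\frac{66}{\eta}V(y).$$

*Proof.* We average $u$ and $v$ to gain slack in the edge constraints, and then spend the slack on moving toward $y$.

*Slack.* Put $\bar v=(u+v)/2$ and $q_t=(\|\Delta_tu\|-\|\Delta_tv\|)/2\ge0$. Since $u_t\in K_t(0,0)$, convexity of the distance and of the norm gives $\bar v_t\in K_t(\eta,\nu)$. In particular, $\|\bar v_t-y_t\|\le2r_t$. Also,

$$
\|\Delta_t\bar v\|+q_t\le\|\Delta_tu\|=\|\Delta_tv\|+2q_t.\tag{5}
$$

*Centers.* Apply Lemma A.2 with $s_t=\sum_{l<t}\|\Delta_ly\|$ and $\delta_t=\eta r_t/2$. The resulting set satisfies

$$\sum_{t\in B}r_t\le8V(y)/\eta.\tag{6}$$

On a maximal interval $J$ disjoint from $B$, we have $\|y_l-y_t\|\le\eta r_t$ for all $l,t\in J$. Let $c_J$ be a point of least $\ell_1$ norm among the $y_l$ with $l\in J$. Then $c_J\in K_t(\eta,0)$ for every $t\in J$.

If $B$ is empty, the constant sequence $c_J$ proves the lemma. Assume from now on that $B$ is nonempty.

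*Construction.* Consecutive elements $i<j$ of $B\cup\{1,n\}$ bound a *block* $[i,j]$. Each edge lies in exactly one block. The indices of a block that are outside $B$ form one of the intervals $J$ above, or there are none. Set $c=c_J$ in the first case and $c=y_i$ in the second.

Put $P=\|\bar v_i-c\|$ if $i\in B$, and $P=0$ otherwise. Put $P'=\|\bar v_j-c\|$ if $j\in B$, and $P'=0$ otherwise. For $i\le t\le j$, define

$$
A_t=\Big(P-\sum_{l=i}^{t-1}q_l\Big)_+,\qquad D_t=\Big(P'-\sum_{l=t}^{j-1}q_l\Big)_+,\qquad G_t=\max(A_t,D_t).
$$

Let $v'_t$ be the projection of $\bar v_t$ onto the closed ball with center $c$ and radius $G_t$.

At an endpoint belonging to $B$, this ball contains $\bar v_t$, so $v'_t=\bar v_t$. The definitions on adjacent blocks therefore agree. At any other index, $v'_t\in[c_J,\bar v_t]$. In both cases, $v'_t\in K_t(\eta,\nu)$.

*Edge constraints.* Projection onto a ball with a fixed center is $1$-Lipschitz in the point and in the radius. Since $|G_{t+1}-G_t|\le q_t$, (5) gives

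$$\|\Delta_tv'\|\le\|\Delta_t\bar v\|+q_t\le\|\Delta_tu\|.\tag{7}$$

*Variation.* The sequence $A_t$ is nonincreasing and $D_t$ is nondecreasing. We claim that every edge of the block satisfies

$$
\|\Delta_tv'\|\le\|\Delta_tv\|+2(A_t-A_{t+1})+2(D_{t+1}-D_t).\tag{8}
$$

If $A_{t+1}>0$, then $A_t-A_{t+1}=q_t$. If $D_t>0$, then $D_{t+1}-D_t=q_t$. In either case, (8) follows from (5) and (7). In the remaining case $A_{t+1}=D_t=0$, and

$$\|\Delta_tv'\|\le G_t+G_{t+1}=(A_t-A_{t+1})+(D_{t+1}-D_t).$$

This proves the claim.

Summing (8), the variation of $v'$ on the block exceeds that of $v$ by at most $2(P+P')$. Since $c=y_l$ for some $l\in[i,j]$,

$$P+P'\le2r_i\mathbf 1_{i\in B}+2r_j\mathbf 1_{j\in B}+(s_j-s_i).$$

Each element of $B$ bounds at most two blocks. By (6),

$$V(v')\le V(v)+8\sum_{t\in B}r_t+2V(y)\le V(v)+\frac{66}{\eta}V(y).\qquad∎$$

*Proof of Lemma 3.2.* Lemma A.1 gives $v\preccurlyeq u$ with $V(v)\le V(y)$ and $v_t\in K_t(1,\sqrt p)$. Let $k=\lceil\log_2(1/\eta)\rceil$, so that $2^{-k}\le\eta$ and $2^k\le2/\eta$.

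For part 1, apply Lemma A.3 with $\nu=\infty$ and widths $1/2,1/4,\dots,2^{-k}$ in turn. The final variation is at most

$$\Big(1+66\sum_{l=1}^k2^l\Big)V(y)\le\frac{264}{\eta}V(y).$$

For part 2, first apply Lemma A.3 with width $1$ a total of $\lceil\log_2\sqrt p\,\rceil$ times, halving $\nu$ each time. This is allowed because $K_t(1,2\nu)\subseteq K_t(2,2\nu)$. Each application adds at most $66V(y)$, and the result lies in the tubes $K_t(1,1)$. Then reduce the width as in part 1, keeping $\nu=1$. ∎

## Appendix B: Proof of Theorem 3.3

The following lemma holds for every prior. The budgets $\ell_k$, targets $y^k$ and index $k(\beta)$ are those of Algorithm 1.

**Lemma B.1 (Selecting levels).** *Let $u^0=\Theta^\circ,u^1,u^2,\dots$ have edge lengths that are nonincreasing in $k$. Suppose $\Lambda,M\ge1$, and for all $k\ge1$,*

$$L(u^k)\le\Lambda\ell_k,\qquad T(u^k)\le M\,T(y^k).$$

*Then $\Theta(\beta)=u^{k(\beta)}$ is a non-expansive multilevel explanation, with*

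$$L(\Theta(\beta))\le16\Lambda\,L(\Theta_\beta^*),\qquad T(\Theta(\beta))\le2M\,T(\Theta_\beta^*).$$

*Proof.* Adding the optimality inequalities at two values of $\beta$ shows that $T(\Theta_\beta^*)$ is nonincreasing. Either inequality then shows that $L(\Theta_\beta^*)$ is nondecreasing. So $k(\beta)$ is nondecreasing, and $k(0)=0$ by (3). This proves the first assertion.

If $k(\beta)=0$, the bounds follow from (3) and the minimality of $L(\Theta^\circ)$. If $k=k(\beta)\ge1$, then $\ell_k<16L(\Theta_\beta^*)$. Moreover, $\Theta_\beta^*$ is feasible in step (ii), so $T(y^k)\le T(\Theta_\beta^*)$. ∎

*Proof of Theorem 3.3.* Since $V\le T\le\omega V$, Lemma 3.2 gives $T(u^k)\le M\,T(y^k)$ with

$$M=\omega\big(264/\eta+66\lceil\log_2\sqrt p\,\rceil\big).$$

The logarithmic term is absent when all $\alpha_i=0$.

It remains to bound the loss. We track the Euclidean error separately from the fidelity error, so that the factor $\kappa\eta^2$ does not compound across levels. Let $h_t$ be the least eigenvalue of $H_t$, and define

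$$
E(\Theta)^2=\sum_th_t\|\theta_t-a_t\|^2,\qquad Q(\Theta)^2=\sum_t\|H_t^{1/2}(\theta_t-a_t)\|^2,\qquad N(\Theta)=\sum_t\alpha_t\|\theta_t\|_1.
$$

By (2), $L=Q^2+N+\sum_t\gamma_t$. Hence

$$E(y^k)\le Q(y^k)\le\sqrt{\ell_k},\qquad N(y^k)\le\ell_k,\qquad\sum_t\gamma_t\le\ell_0.$$

At level $k$, write $r_t=\|u_t^{k-1}-y_t^k\|$. The point $u_t^k$ lies within $\eta r_t$ of the segment $[u_t^{k-1},y_t^k]$.

*Euclidean error.* Since $\eta\le1$,

$$\|u_t^k-a_t\|\le2\|u_t^{k-1}-a_t\|+2\|y_t^k-a_t\|.$$

Minkowski's inequality gives $E(u^k)\le2E(u^{k-1})+2\sqrt{\ell_k}$. As $\sqrt{\ell_k}=4\sqrt{\ell_{k-1}}$, induction gives $E(u^k)\le4\sqrt{\ell_k}$. Consequently,

$$\Big(\sum_th_tr_t^2\Big)^{1/2}\le E(u^{k-1})+E(y^k)\le2\sqrt{\ell_k}.\tag{9}$$

*Fidelity error.* Since $H_t\preceq\kappa h_tI$,

$$
\|H_t^{1/2}(u_t^k-a_t)\|\le\|H_t^{1/2}(u_t^{k-1}-a_t)\|+\|H_t^{1/2}(y_t^k-a_t)\|+\eta\sqrt{\kappa h_t}\,r_t.
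$$

By Minkowski's inequality and (9), $Q(u^k)\le Q(u^{k-1})+(1+2\eta\sqrt\kappa)\sqrt{\ell_k}$. Summing the geometric series gives

$$Q(u^k)\le\tfrac43(1+2\eta\sqrt\kappa)\sqrt{\ell_k}.$$

*The $\ell_1$ term.* If all $\alpha_t=0$, then $N=0$. Otherwise $\nu=1$. Since $r_t\le\|u_t^{k-1}\|_1+\|y_t^k\|_1$, the second tube condition gives $N(u^k)\le2N(u^{k-1})+2\ell_k$. Induction gives $N(u^k)\le3\ell_k$.

Combining these estimates,

$$L(u^k)\le\Big(\tfrac{32}{9}(1+4\kappa\eta^2)+4\Big)\ell_k\le15(1+\kappa\eta^2)\,\ell_k.$$

Lemma B.1 completes the proof. ∎

## Appendix C: Proof of Theorem 3.4

For two points $P,P'$, let $\Pi$ be the projection onto the segment $[P,P']$. Define the *collapse* of this pair by $\phi(\theta)=\theta-\Pi\theta+P$. The map $\phi$ sends both $P$ and $P'$ to $P$, and it moves every point by at most $\|P-P'\|$. It is $1$-Lipschitz, because $\mathrm{Id}-\Pi$ is $1$-Lipschitz for the projection onto any closed convex set.

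Here $u^0=\Theta^\circ=(a_i)_i$. Fix $k\ge1$, and put $y=y^k$ and $r_i=\|y_i-a_i\|$. Since $H_i\succeq I$, we have $\sum_ir_i\le\sqrt{n\ell_k}$.

Call a pair $\{i,j\}$ *short* if $(n+1)\|y_i-y_j\|\le\|a_i-a_j\|$. By the triangle inequality, a short pair satisfies $\|y_i-y_j\|\le(r_i+r_j)/n$.

Let $S$ be a connected component of the graph of short pairs. Put $R_S=\sum_{i\in S}r_i$, and choose $o\in S$ with the least $r_o$. Following a simple path of short pairs gives $\|y_i-y_o\|\le2R_S/n$ for every $i\in S$. Therefore

$$\sum_{i\in S}\|a_i-a_o\|\le\sum_{i\in S}\big(2r_i+2R_S/n\big)\le4R_S.\tag{10}$$

Construct $u^k$ from $u^{k-1}$ as follows. For each component $S$ and each $i\in S$ in turn, apply to all $n$ points the collapse of the current positions of $i$ and $o$.

No pairwise distance ever increases. Each collapse therefore moves every point by at most $\|a_i-a_o\|$. By (10), level $k$ moves every point by at most $4\sqrt{n\ell_k}$. Summing over levels gives $\|u_i^k-a_i\|\le\frac{16}{3}\sqrt{n\ell_k}$, and so

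$$L(u^k)\le\tfrac{256}{9}\kappa n^2\ell_k+\sum_i\gamma_i\le30\kappa n^2\ell_k.$$

Every short pair coincides in $u^k$. Every other pair satisfies

$$\|u_i^k-u_j^k\|\le\|a_i-a_j\|<(n+1)\|y_i-y_j\|.$$

Hence $T(u^k)\le(n+1)T(y^k)$. Lemma B.1 gives ratio at most $\max\{480\kappa n^2,\ 2(n+1)\}=480\kappa n^2$. ∎

## Appendix D: Proof of Theorem 3.1

*Upper bounds.* Theorem 3.3 with $\eta=\min\{1,(\omega/\kappa)^{1/3}\}$ gives ratio $O(\omega+\kappa^{1/3}\omega^{2/3})$ on chains. Theorem 3.4 gives $O(\kappa n^2)$ on every prior. Use the better of the two constructions.

*Lower bounds.* The instance of Section 4.1 extends to any $p>2$ by padding the $a_i$ with zeros and the $H_i$ with identity blocks. Deleting the added coordinates preserves equalities and cannot increase the objective, so the bound is unchanged.

If $\kappa\ge640\omega+1$, then $R\le2\kappa^{1/3}\omega^{2/3}$, and Theorem 4.1 gives ratio at least $R/36$.

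Otherwise $\kappa^{1/3}\omega^{2/3}\le9\omega$, so $R\le10\min\{\kappa n^2,\omega\}$. Proposition 4.2 then gives ratio at least $R/12160$.

For arbitrary priors, apply Proposition 4.2 with $\omega=\kappa n^2$. ∎
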